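\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage{algorithm,algpseudocode}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\allowdisplaybreaks

\newcommand{\bA}{\mathbf{A}}\newcommand{\bB}{\mathbf{B}}\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}\newcommand{\bE}{\mathbf{E}}\newcommand{\bF}{\mathbf{F}}
\newcommand{\bH}{\mathbf{H}}\newcommand{\bI}{\mathbf{I}}\newcommand{\bP}{\mathbf{P}}
\newcommand{\bR}{\mathbf{R}}\newcommand{\bV}{\mathbf{V}}
\newcommand{\bb}{\mathbf{b}}\newcommand{\bc}{\mathbf{c}}\newcommand{\be}{\mathbf{e}}
\newcommand{\bmm}{\mathbf{m}}\newcommand{\bu}{\mathbf{u}}\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}\newcommand{\by}{\mathbf{y}}\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\bL}{\boldsymbol{\Lambda}}\newcommand{\bXi}{\boldsymbol{\Xi}}
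\newcommand{\cF}{\mathcal{F}}\newcommand{\cE}{\mathcal{E}}\newcommand{\cI}{\mathcal{I}}
\newcommand{\E}{\mathbb{E}}\newcommand{\Prob}{\mathbb{P}}\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\rank}{rank}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}[section]
\numberwithin{equation}{section}

\title{Balanced Group Pursuit for Block Sparse Signal Reconstruction:\\ Polynomial-Time Recovery at the Uniqueness Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for block sparse recovery, including the analysis of Group Projected Subspace Pursuit by He, Liu and Liu, usually assume that small collections of blocks are nearly orthogonal. We prove that for long blocks and Gaussian coefficients, linear independence is enough. Consider any sampling matrix with $G$ blocks of $M$ columns in which every $k+1$ blocks are linearly independent, and any support of size $k$. Suppose the active coefficient blocks are independent centered Gaussian vectors, with unknown amplitudes and unknown well-conditioned covariances. We give an algorithm, Balanced Group Pursuit (BGP), that recovers the signal from one observation vector in polynomial time with high probability. More generally, it suffices that each wrong block adds $\delta M$ dimensions to the span of the true ones. Thus $(k+\delta)M$ measurements are enough for any fixed $\delta>0$, whereas uniqueness requires more than $kM$. The matrix may be exponentially ill-conditioned. A block size polynomial in $G$ suffices for every $k$, and a block size $G^{o(1)}$ suffices when $k\le G^{o(1/\log\log G)}$. Recovery is stable under small adversarial perturbations. BGP combines the subspace projection and inner product criteria, in a metric that is rebalanced as the candidates change.
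\end{abstract}

\section{Introduction}

In many feature selection tasks a feature is a subspace. A person in a face database is represented by a set of images, and a term of a differential equation with a varying coefficient is represented by one column per basis function \cite{EV12,HKLLL23}. Such subspaces are dictated by the application. They tend to be high-dimensional and strongly correlated, and one would like to know when the active ones can still be found efficiently.

Mathematically, we are given a sampling matrix $\bA=[\bF_1,\dots,\bF_G]\in\R^{N\times GM}$ with blocks $\bF_g\in\R^{N\times M}$, and an observation
\begin{align}
\by=\bA\bc^*=\sum_{g\in T}\bF_g\bc^*_g,\qquad |T|=k. \label{eq.model}
\end{align}
The task is to find $T$ and $\bc^*$. Suppose any $k$ blocks are linearly independent. Then a generic $\bc^*$ is the only block $k$-sparse solution exactly when no wrong block lies in the span of the true ones (Appendix~\ref{app.unique}). This holds if any $k+1$ blocks are independent, and it requires $N>kM$. Exhaustive search works at this threshold, but it visits $\binom Gk$ supports. For arbitrary inputs, sparse approximation is NP-hard \cite{Nat95}. Under stronger complexity assumptions it stays hard even if many extra features may be used \cite{FKT15,LMW26}.

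Guarantees for efficient algorithms ask for much more than independence. Convex relaxation \cite{EM09} and block subspace pursuit \cite{KSHT13} are analyzed under the Block Restricted Isometry Property (BRIP). He, Liu and Liu \cite{HLL24} analyzed Group Projected Subspace Pursuit (GPSP) \cite{HKLLL23} when the block restricted isometry constant of order $2k$ is below about $0.1188$. They also tested GPSP on heterogeneous random blocks with Gaussian coefficients, on face images and on PDE dictionaries. They attributed its advantage mainly to the subspace projection criterion (SPC), which they compared with the inner product criterion (IPC). These experiments lie outside the BRIP theory: for instance, columns whose means are comparable to their standard deviations are strongly correlated. This raises the question of whether a method based on projections needs any near-orthogonality at all.

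The uniqueness threshold is known to be within reach for special matrices. For independent Gaussian entries, long blocks improve the thresholds of convex relaxation \cite{SPH09,Sto09}, and the state evolution of message passing approaches $N=kM$ as $M$ grows \cite{DJM13}. When $\bA$ is a Kronecker product with $\bI_M$, that is, when $M$ signals are measured by one matrix, MUSIC succeeds for full-rank signals if any $k+1$ blocks are independent \cite{FB96,LBJ12}. If many signals are measured by independent Gaussian matrices, $k+1$ measurements of each suffice \cite{BDWSB09}. For arbitrary matrices, Chandrasekaran, Meka and Stavropoulos \cite{CMS25} obtained small prediction error for a uniformly random support, from a number of samples proportional to $k^4$ up to logarithms. To our knowledge, no published result reaches the uniqueness threshold for a general block matrix.

Theoretically, we show that this threshold is attainable in polynomial time for \emph{every} matrix and \emph{every} support, provided that the blocks are long and the coefficient blocks are independent Gaussian vectors. This is the signal model of block sparse Bayesian learning \cite{ZR13}. The algorithm does not know the covariances. The condition number of the matrix enters the running time only through its logarithm, and the required block size only through iterated logarithms.

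Algorithmically, we keep a weight on each block, with total weight $n$ slightly above $k$. We choose a metric in which the weighted projections sum to at most the identity. An average block then captures at most a fraction $1/n$ of the energy of $\by$. By independence, an average true block captures a fraction $1/k$, and multiplicative weights \cite{AHK12} amplify this gap. The metric is a regularized form of the scalings of Tyler and Forster \cite{Tyl87,For02,SBP14}, which have been used for subspace recovery \cite{HM13} and extended to subspace arrangements \cite{GGOW18}.

The main difficulty is that there is only one observation. After the first update the metric depends on $\by$, and it may magnify a few directions in which the true blocks cancel. We therefore access $\by$ only through noisy copies, as in adaptive data analysis \cite{DFHPRR15} and stochastic localization \cite{Eld13}. We charge the information revealed about a block to events that raise its weight, an idea related to individual charging in differential privacy \cite{KMS21,CL23}.

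The contributions of this paper are the following.
\begin{itemize}
\item Exact recovery in polynomial time from $(k+\delta)M$ measurements, under a rank condition alone (Theorem~\ref{thm.main}).
\item Stability of the recovered support under small adversarial perturbations (Theorem~\ref{thm.noise}).
\item An inequality showing that SPC and IPC are complementary: whatever SPC loses to adaptivity, a small multiple of IPC restores up to a lower-order error (Theorem~\ref{thm.key}).
\end{itemize}

Section~\ref{sec.pre} fixes the model and recalls some Gaussian estimates. Section~\ref{sec.main} gives the algorithm and the main results, and derives them from four intermediate theorems. Section~\ref{sec.rel} relates the method to other algorithms and examines the assumptions. Section~\ref{sec.con} concludes, and the Appendix contains the remaining proofs.

\section{Preliminary}\label{sec.pre}

\subsection{Notations and definitions}

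We write $\|\cdot\|_2$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma_d$ for the $d$-th largest singular value, and $\preceq$ for the semidefinite order. The matrix $\bA_S$ consists of the blocks indexed by $S$. Throughout, $1\le k<G$, $\delta\in(0,1)$, $\varepsilon\in(0,1/3)$ and $\kappa\ge1$. The matrix $\bA$ and the support $T$ are fixed, and the blocks are scaled so that $\|\bF_g\|_2\le1$.

\begin{definition}[Rank margin]
The pair $(\bA,T)$ has rank margin $(\delta,\varepsilon)$ if
\begin{align*}
\sigma_{\lceil (k+\delta)M\rceil}\big(\bA_{T\cup\{g\}}\big)\ge\varepsilon\qquad\text{for every } g\notin T.
\end{align*}
\end{definition}

This holds for some $\varepsilon>0$ exactly when $\rank\bA_{T\cup\{g\}}\ge(k+\delta)M$ for all $g\notin T$. In particular, it holds for every $T$ and $\delta$ if any $k+1$ blocks are linearly independent.

\begin{definition}[Heterogeneous Gaussian signal]
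A vector $\bc^*$ is a $(\kappa,\varepsilon)$-Gaussian signal on $T$ if it vanishes outside $T$ and its blocks $\bc_g^*\sim\mathcal N(\mathbf 0,\bC_g)$, $g\in T$, are independent, with
\begin{align*}
(v_g/\kappa)\bI\preceq\bC_g\preceq v_g\bI\qquad\text{for some } v_g\in[\varepsilon,1].
\end{align*}
\end{definition}

Neither $v_g$ nor $\bC_g$ is known to the algorithm. The parameter $\varepsilon$ should be read as a numerical precision, and it may be exponentially small.

\subsection{Review of Gaussian estimates}

\begin{lemma}\label{lem.pz}
If $\bw$ is a Gaussian vector with any mean, $\bB\succeq0$ and $q=\bw^\top\bB\bw$, then $\Prob(q\ge\E q/2)\ge1/12$.
\end{lemma}
\begin{proof}
Each coordinate $Z$ of $\bB^{1/2}\bw$ has $\E Z^4\le3(\E Z^2)^2$. Hence $\E q^2\le3(\E q)^2$, and the Paley--Zygmund inequality applies.
\end{proof}

\begin{lemma}\label{lem.quad}
Fix $\bB\succeq0$ and $\bu$, and let $\bz=\bu+\bzeta$ with $\bzeta\sim\mathcal N(\mathbf 0,\bI)$. There is a random variable $X\ge0$ with $\Prob(X>6x)\le4e^{-x}$ for $x\ge1$, such that
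\begin{align*}
\big|\bz^\top\bB\bz-\tr\bB-\bu^\top\bB\bu\big|\le\tau\,\bu^\top\bB\bu+\|\bB\|_FX/\tau\qquad\text{for all }\tau\in(0,1].
\end{align*}
\end{lemma}
\begin{proof}
We may assume $\bB\neq\mathbf 0$. Write $\bu^\top\bB\bzeta=Z\|\bB\bu\|_2$ with $Z\sim\mathcal N(0,1)$. Then $2|\bu^\top\bB\bzeta|\le\tau\bu^\top\bB\bu+\|\bB\|_2Z^2/\tau$. Take $X=Z^2+|\bzeta^\top\bB\bzeta-\tr\bB|/\|\bB\|_F$. The first term exceeds $2x$ with probability at most $2e^{-x}$. By \cite[Lemma 1]{LM00}, the second exceeds $2\sqrt x+2x$ with probability at most $2e^{-x}$.
\end{proof}

\begin{lemma}[Theorem II.13 in \cite{DS01}]\label{lem.sv}
For $m\ge d$, all singular values of an $m\times d$ standard Gaussian matrix are within $\sqrt d+x$ of $\sqrt m$, except with probability $2e^{-x^2/2}$.
\end{lemma}

\section{BGP and Main Results}\label{sec.main}

Balanced Group Pursuit (BGP) begins with a dimension reduction. If $N>100kM$, it multiplies $\bA$ and $\by$ by a $100kM\times N$ matrix with independent $\mathcal N(0,1/(200kM))$ entries, and it halves $\varepsilon$. We keep the same symbols for the reduced data. With $C_0$ a large absolute constant, the parameters are
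\begin{gather*}
\theta=C_0\log\big(GM\log(1/\varepsilon)\big),\qquad \Theta=60\kappa\theta,\qquad \eta=\frac{\varepsilon^3}{GM^5},\\
n=k+\frac\delta4,\qquad \alpha=\frac{\delta}{4n}=1-\frac kn,\qquad \nu=\frac{\alpha}{12},\qquad J=\Big\lfloor\frac{k\log G}{\nu^2}\Big\rfloor+1 .
\end{gather*}
We also set $s_j=\Theta^j/M^2$, and let $j_{\max}$ be the least $j$ with $s_j\ge M^3/\varepsilon^3$.

For a metric $\mathbf 0\prec\bH\preceq\bI$ on $\R^N$, define $\bE_g=\bF_g^\top\bH\bF_g+\eta\bI$ and
\begin{align}
\bP_g=\bH^{1/2}\bF_g\bE_g^{-1}\bF_g^\top\bH^{1/2},\qquad
\bR_g=\frac{\bH^{1/2}\bF_g\bF_g^\top\bH^{1/2}}{\|\bE_g\|_F},\qquad
\bB_g=\bP_g+\alpha\sqrt M\,\bR_g. \label{eq.tests}
\end{align}
The matrix $\bP_g$ is a regularized projection onto the $g$-th block, so it expresses SPC in the metric $\bH$. The matrix $\bR_g$ expresses IPC. Note that $\|\bR_g\|_F\le1$ and $\|\bB_g\|_F\le2\sqrt M$. Put $\rho_g=\tr\bE_g/\|\bE_g\|_F\in[1,\sqrt M]$. We call block $g$ \emph{peaked} if $\rho_g\le M^{0.3}$.

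BGP maintains two positive weights $\ell_g$ and $\omega_g$ for each block. The \emph{balanced metric} for these weights is computed from the map
\begin{align}
\Psi(\bH)=\bI+\sum_{g=1}^G\bF_g\Big(\ell_g\bE_g^{-1}+\frac{\alpha M\ell_g+\omega_g}{\tr\bE_g}\,\bI\Big)\bF_g^\top . \label{eq.psi}
\end{align}
Starting from $\bH=\bI$, we replace $\bH$ by $\Psi(\bH)^{-1}$ until $\Psi(\bH)\preceq(1+\nu)\bH^{-1}$.

A \emph{probe} at level $j$ is the vector $\bz=\sqrt{s_j}\,\bH^{1/2}\by+\bzeta$, where $\bzeta$ is fresh standard Gaussian noise. Its statistics are $W(\bB)=\bz^\top\bB\bz-\tr\bB$. Algorithm~\ref{alg} accesses $\by$ only through probes. From its output $\widehat T$ we form $\widehat\bc$ by least squares on the original data: $\widehat\bc_{\widehat T}=\bA_{\widehat T}^\dagger\by$, with zeros elsewhere.

\begin{algorithm}[t]
\caption{Balanced Group Pursuit (BGP)}\label{alg}
\begin{algorithmic}[1]
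\Require $\bA$, $\by$ and the parameters $k,\delta,\kappa,\varepsilon$.
\State Set $\ell_g=n/G$ and $\omega_g=\delta M/(8G)$ for all $g$.
\Loop\Comment{One pass is a \emph{phase}}
\State Compute the balanced metric $\bH$. Clear all marks.
\For{$j=0,\dots,j_{\max}$}
\State Draw a probe at level $j$. \emph{Mark} every peaked block $g$ with $W(\bR_g)\ge4\theta$.
\If{$W(\bI)\ge M^{0.51}$ for the first time in this phase}
\State Call the phase \emph{scored}. Set $a_g=\min\{1,\max\{0,W(\bB_g)\}/W(\bI)\}$ for all $g$.
\EndIf
\State If $j=j_{\max}$, \textbf{return} the set $\widehat T$ of the $k$ indices with the smallest $\|\bE_g\|_F$.
\If{the phase is scored or some block is marked}
\State Leave the for loop with probability $1/2$ (with probability $1$ if $M\ge G^3$).
\EndIf
\EndFor
\State Multiply $\omega_g$ by $M^{0.1}$ for each marked block $g$.
\State If the phase is scored, multiply each $\ell_g$ by $1+\nu a_g$, then rescale so that $\sum_g\ell_g=n$.
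\State If $\sum_g\omega_g>\delta M/4$, or if $J$ phases have been scored, stop and report failure.
\EndLoop
\end{algorithmic}
\end{algorithm}

\subsection{Exact recovery by BGP}

Let $C$ be a sufficiently large absolute constant. We say that the blocks are \emph{long} if at least one of the following holds:
\begin{align}
M&\ge\max\big\{G^3,\ (k\kappa\theta/\delta)^C\big\},\label{eq.L1}\\
M&\ge(k\theta/\delta)^{C\log(\kappa\theta)}\exp\Big(C\sqrt{\log(\kappa\theta)\log G}\Big).\label{eq.L2}
\end{align}

\begin{theorem}\label{thm.main}
Suppose the blocks are long, $(\bA,T)$ has rank margin $(\delta,\varepsilon)$, and $\bc^*$ is a $(\kappa,\varepsilon)$-Gaussian signal on $T$. Given $\by=\bA\bc^*$, BGP returns $\widehat T=T$ with probability at least $1-\delta$. In that case $\widehat\bc=\bc^*$, provided that $\bA_T$ has full column rank. The running time is polynomial in $N$, $G$, $M$ and $\log(1/\varepsilon)$.
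\end{theorem}

Theorem~\ref{thm.main} is proved in Section~\ref{sec.proof1}. The probability is over $\bc^*$ and the randomness of the algorithm. Time counts real arithmetic operations, square roots and Gaussian samples, and the degree of the polynomial is an absolute constant. A Cholesky factor may replace $\bH^{1/2}$, since this does not change the law of the statistics.

To read the block size conditions, fix $\delta$. Let $\kappa$ be at most polylogarithmic in $G$, and let $M$ and $\log(1/\varepsilon)$ be at most polynomial in $G$. Then $\theta=O(\log G)$. Condition~\eqref{eq.L1} shows that a polynomial block size suffices for every $k<G$. Condition~\eqref{eq.L2} becomes
\begin{align*}
M\ge k^{O(\log\log G)}\exp\big(O(\sqrt{\log G\log\log G})\big),
\end{align*}
and the right-hand side is $G^{o(1)}$ when $k\le G^{o(1/\log\log G)}$. In that range the number of blocks can be far larger than the number of measurements. By Proposition~\ref{prop.unique}, the rank $(k+\delta)M$ cannot be lowered to $kM$ without losing uniqueness.

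\subsection{Recovery with perturbed measurements}

\begin{theorem}\label{thm.noise}
Under the conditions of Theorem~\ref{thm.main}, let $\by=\bA\bc^*+\be$, where $\be$ may depend on $\bA$ and $\bc^*$, and $\|\be\|_2\le\varepsilon^2/(GM^3)$. Then BGP returns $\widehat T=T$ with probability at least $1-\delta$. In that case, if $\bA_T$ has full column rank,
\begin{align*}
\|\widehat\bc-\bc^*\|_2\le\|\be\|_2/\sigma_{kM}(\bA_T).
\end{align*}
\end{theorem}

Theorem~\ref{thm.noise} is proved in Section~\ref{sec.proof2}. The distortion is that of least squares with the support known. The admissible perturbation is polynomial in $\varepsilon/(GM)$, and we have not tried to optimize it.

\subsection{Outline of the proof for Theorem~\ref{thm.main}}\label{sec.proof1}

The proof has four ingredients: (i) the metric is balanced (Theorem~\ref{thm.bal}); (ii) the probes reveal little about the signal in total (Theorem~\ref{thm.info}); (iii) they do not reveal too much in any one direction (Theorem~\ref{thm.expo}); and (iv) under these conditions the true blocks receive high scores (Theorem~\ref{thm.key}). We state them and then complete the argument.

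Put $p=\delta/100$. We use the following consequence of either \eqref{eq.L1} or \eqref{eq.L2} without further comment: \emph{any fixed power of $k\kappa\theta/\delta$ is at most $M^{0.01}$ once $C$ is large enough.} This covers absolute constants, $\log G$, and fixed products of $J$, $\Theta$, $1/\nu$ and $1/p$.

By Lemma~\ref{lem.sv} with $x=\sqrt{kM}$, the dimension reduction multiplies all lengths in the column spaces of the matrices $\bA_{T\cup\{g\}}$ by factors in $[1/2,1]$, except with probability $p$. The hypotheses then hold for the reduced data with $\varepsilon$ halved. So we assume $N\le100kM$.

A block can be marked in at most
\begin{align*}
h=\lfloor10\log(2G)/\log M\rfloor+1
\end{align*}
phases, because $h$ such phases make its weight $\omega_g$ exceed $\delta M/4$. Every phase but the last is scored or has a mark. Hence there are at most $Gh+J+1\le GM^{0.01}$ phases. Number all the probes by $t=1,2,\dots$, and write $s(t)$ for the value of $s_j$ at probe $t$. Then
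\begin{align}
\sum_ts(t)\le GM^4/\varepsilon^3,\qquad\text{so}\qquad \eta M\sum_ts(t)\le1. \label{eq.sums}
\end{align}

\begin{theorem}\label{thm.bal}
In each phase, the balanced metric is computed in polynomial time. It satisfies $\mathbf 0\prec\bH\preceq\bI$ and
\begin{align}
\sum_g\ell_g\bB_g\preceq(1+\nu)\bI,\qquad
\sum_g\frac{\omega_g}{\rho_g}\bR_g\preceq2\bI,\qquad
\tr(\bI-\bH)\le\Big(k+\frac{3\delta}4\Big)M. \label{eq.bal}
\end{align}
If $M\ge G^3$, no block is peaked.
\end{theorem}

Theorem~\ref{thm.bal} is proved in Appendix~\ref{app.bal}. Together with the count of phases, it gives the running time.

Next we describe what the probes reveal. Write $\bc_g^*=\bC_g^{1/2}\bxi_g$, so that $\bxi=(\bxi_g)_{g\in T}$ is standard Gaussian in $\R^{kM}$. Probe $t$ has the form
\begin{align*}
\bz_t=\bV_t\bxi+\bzeta_t,\qquad \bV_t=[\bV_{t,g}]_{g\in T},\qquad \bV_{t,g}=\sqrt{s(t)}\,\bH^{1/2}\bF_g\bC_g^{1/2}.
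\end{align*}
Here and below, $\bH$ and the matrices in \eqref{eq.tests} are those of the current phase. Let $\cF_t$ be generated by the first $t$ probes and the coin tosses that follow them. All processes are frozen when the algorithm stops.

The matrix $\bV_t$ is $\cF_{t-1}$-measurable. The likelihood of $\bxi$ given $\cF_t$ is therefore proportional to $\prod_{i\le t}\exp(-\|\bz_i-\bV_i\bxi\|_2^2/2)$, and so
\begin{align}
\bxi\mid\cF_t\ \sim\ \mathcal N(\bmm_t,\bL_t^{-1}),\qquad \bL_t=\bI+\sum_{i\le t}\bV_i^\top\bV_i,\qquad \bmm_t=\E[\bxi\mid\cF_t]. \label{eq.post}
\end{align}
Set $q_t(\bB)=\bxi^\top\bV_t^\top\bB\bV_t\bxi$ and $\bar q_t(\bB)=\E[q_t(\bB)\mid\cF_t]$. Apply Lemma~\ref{lem.quad}, conditionally on $\bxi$ and $\cF_{t-1}$, to every probe and to each of the matrices $\bI$, $\bR_g$ and $\bB_g$. Let $X^*$ be the largest of the resulting variables. For these matrices and all $\tau\in(0,1]$,
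\begin{align}
|W_t(\bB)-q_t(\bB)|\le\tau q_t(\bB)+\|\bB\|_FX^*/\tau. \label{eq.noise}
\end{align}

\begin{theorem}\label{thm.info}
With probability at least $1-55p$, we have $X^*\le\theta$ and $\sum_tq_t(\bI)\le M^{0.52}$, and for all $t$,
\begin{align*}
\E[X^*\mid\cF_t]\le\theta,\qquad \tr(\bI-\bL_t^{-1})\le2M^{0.52},\qquad \|\bmm_t\|_2^2\le2M^{0.52}/p .
\end{align*}
\end{theorem}

Theorem~\ref{thm.info} is proved in Appendix~\ref{app.info}. It says that only about $M^{0.52}$ of the $kM$ dimensions of $\bxi$ are revealed. It does not prevent those dimensions from being revealed very accurately. To measure this, define for $g\in T$ the \emph{exposures}
\begin{align*}
x_{t,g}=s(t)\,v_g\|\bE_g\|_F,\qquad \lambda_{t,g}=1+\sum_{i\le t}x_{i,g},\qquad \lambda_t=\sum_{g\in T}\lambda_{t,g}.
\end{align*}
The bounds on $\bC_g$ give
\begin{align}
\kappa^{-1}x_{t,g}\bR_g\preceq\bV_{t,g}\bV_{t,g}^\top\preceq x_{t,g}\bR_g. \label{eq.VR}
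\end{align}

\begin{theorem}\label{thm.expo}
With probability at least $1-56p$, the conclusions of Theorem~\ref{thm.info} hold, and for all $t$,
\begin{align*}
\lambda_t\le M^{1/4},\qquad \tr(\bL_t-\bI)\le6M^{0.52}.
\end{align*}
\end{theorem}

Theorem~\ref{thm.expo} is proved in Appendix~\ref{app.expo}. This is where the marks and the coin tosses are needed.

\begin{theorem}\label{thm.key}
At every probe,
\begin{align}
\sum_{g\in T}\bar q_t(\bB_g)\ \ge\ \bar q_t(\bI)-k-\frac{\lambda_t\big(\|\bmm_t\|_2^2+k\tr(\bL_t-\bI)\big)}{4\alpha\sqrt M}. \label{eq.key}
\end{align}
\end{theorem}

Theorem~\ref{thm.key} is proved in Appendix~\ref{app.key}. We now work on the event of Theorem~\ref{thm.expo}, and show that neither failure rule applies and that the output is correct.

\medskip\noindent\emph{The weights $\omega_g$ stay small.}
If $g$ is marked at probe $t$, then \eqref{eq.noise} with $\tau=1/2$ gives $q_t(\bR_g)\ge1$. Also $\rho_g\le M^{0.3}$. By \eqref{eq.bal}, the blocks marked at this probe have total weight at most
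\begin{align*}
M^{0.3}\sum_g\frac{\omega_g}{\rho_g}\,q_t(\bR_g)\le2M^{0.3}q_t(\bI).
\end{align*}
Summing over the probes, we find that at all times
\begin{align*}
\sum_g\omega_g\le\frac{\delta M}8+2M^{0.1+0.3+0.52}\le\frac{\delta M}4 .
\end{align*}

\medskip\noindent\emph{Fewer than $J$ phases are scored.}
Let $t$ be a probe at which the scores $a_g$ are set. Put $Q=\bar q_t(\bI)$ and $\Delta=10\theta\sqrt{kM}/\nu$. Take $\tau=\nu$ in \eqref{eq.noise} and condition on $\cF_t$. Since $W_t(\bB)$ is $\cF_t$-measurable,
\begin{align*}
|W_t(\bB)-\bar q_t(\bB)|\le\nu\bar q_t(\bB)+\Delta\qquad\text{for }\bB\in\{\bI,\bB_1,\dots,\bB_G\}.
\end{align*}
From $W_t(\bI)\ge M^{0.51}$ we get $Q\ge M^{0.51}/2$. Hence $(k+2)\Delta\le\nu Q/2$ and $|W_t(\bI)-Q|\le2\nu Q$. The error in \eqref{eq.key} is at most $k+M^{0.28}/(4\alpha)\le\Delta$. Using \eqref{eq.key} and \eqref{eq.bal}, respectively,
\begin{align*}
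\sum_{g\in T}W_t(\bB_g)&\ge(1-\nu)(Q-\Delta)-k\Delta\ge(1-2\nu)Q,\\
\sum_{g=1}^G\ell_g\max\{0,W_t(\bB_g)\}&\le(1+\nu)^2Q+n\Delta\le(1+3\nu)Q .
\end{align*}
Divide by $W_t(\bI)$. If the score of a true block is clipped at $1$, then $\sum_{g\in T}a_g\ge1$. So in all cases
\begin{align*}
\sum_{g\in T}a_g\ge1-4\nu,\qquad \sum_{g=1}^G\ell_ga_g\le1+6\nu .
\end{align*}
The update therefore increases $\sum_{g\in T}\log\ell_g$ by at least
\begin{align*}
\nu(1-\nu)(1-4\nu)-\frac kn\,\nu(1+6\nu)\ge\nu(\alpha-11\nu)=\nu^2 .
\end{align*}
This sum starts at $k\log(n/G)$ and never exceeds $k\log n$. Since $J\nu^2>k\log G$, fewer than $J$ updates occur.

\medskip\noindent\emph{The output is $T$.}
The number of phases is bounded and no failure is reported, so some probe reaches level $j_{\max}$. At that probe $x_{t,g}\le M^{1/4}$, and therefore
\begin{align}
\|\bE_g\|_F\le\varepsilon^2/M^2 \label{eq.small}
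\end{align}
for every $g\in T$. Suppose that \eqref{eq.small} also holds for some $g\notin T$, and let $S=T\cup\{g\}$. Then $\|\bA_S^\top\bH\bA_S\|_2\le(k+1)\varepsilon^2/M^2$. Each of the first $\lceil(k+\delta)M\rceil$ left singular vectors of $\bA_S$ has the form $\bw=\bA_S\bx$ with $\|\bx\|_2\le1/\varepsilon$, so $\bw^\top\bH\bw\le1/M$. Since $\bH\preceq\bI$, this gives
\begin{align*}
\tr(\bI-\bH)\ge(k+\delta)(M-1)>(k+3\delta/4)M,
\end{align*}
contradicting \eqref{eq.bal}. Thus \eqref{eq.small} holds exactly for $g\in T$, and $\widehat T=T$. The total failure probability is at most $57p$. This proves Theorem~\ref{thm.main}.\qed

\subsection{Outline of the proof for Theorem~\ref{thm.noise}}\label{sec.proof2}

The noise in the probes masks the perturbation. By Lemma~\ref{lem.sv}, the dimension reduction does not increase $\|\be\|_2$, except with probability $p$. Condition on $\bc^*$, $\be$ and the reduction, and compare the runs with and without $\be$. Given the same history, the two laws of probe $t$ have identity covariance, and their means differ by $\sqrt{s(t)}\,\bH^{1/2}\be$. Apply the chain rule and \eqref{eq.sums}, allowing for the halving of $\varepsilon$. The Kullback--Leibler divergence between the two histories is at most
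\begin{align*}
\frac12\cdot\frac{8GM^4}{\varepsilon^3}\,\|\be\|_2^2\le\frac1{M^2}.
\end{align*}
By Pinsker's inequality their total variation distance is at most $1/M\le p$. The output is a function of the history, so $\widehat T=T$ with probability at least $1-59p$. If $\bA_T$ has full column rank, then $\widehat\bc_T-\bc_T^*=\bA_T^\dagger\be$, which gives the stated bound.\qed

\section{Relations to Other Algorithms}\label{sec.rel}

\subsection{Feature inclusion criteria: SPC together with IPC}

The greedy algorithms compared in \cite{HLL24} use either SPC or IPC, always in the Euclidean metric. BGP changes the metric and uses both.

The threshold comes from SPC. Suppose that $\bH$ does not depend on $\by$, ignore $\eta$, and write $\bu=\bH^{1/2}\by=\sum_{g\in T}\bu_g$. The responses $\bu_g$ are independent and centered, and $\bP_g\bu_g=\bu_g$. Hence
\begin{align}
\E\sum_{g\in T}\bu^\top\bP_g\bu\ \ge\ \sum_{g\in T}\E\|\bu_g\|_2^2\ =\ \E\|\bu\|_2^2. \label{eq.pop}
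\end{align}
The constant is $1$ whatever the angles between the blocks and whatever the covariances. This is why a total weight just above $k$ is enough.

IPC repairs \eqref{eq.pop} once the metric depends on $\by$. Conditioning on the probes makes the blocks dependent, but the dependent part of their second moment has small trace. A coefficient vector of small norm can produce a large response only if that response has large inner products with the true blocks, and IPC detects this. Theorem~\ref{thm.key} combines the two effects.

\subsection{Sampling matrices and signal models}

Theorem~\ref{thm.main} contains the settings of MUSIC and of distributed compressed sensing, at the price of longer blocks. It also covers Gaussian signals measured by different, arbitrarily correlated matrices, and blocks with no product structure.

\begin{example}
Let the entries of $\bA$ be independent Gaussian variables with arbitrary means and arbitrary nonzero variances, as in the heterogeneous blocks of \cite{HLL24}. If $N\ge(k+\delta)M$, then almost surely every support has rank margin $(\delta,\varepsilon)$ for some $\varepsilon>0$. Any BRIP condition of order $2k$ needs $N\ge2kM$.

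The coefficients in those experiments have a nonzero mean. Under \eqref{eq.L1} we can allow each $\bc_g^*$ to have a mean that is an unknown multiple of the all-ones vector $\mathbf 1$. Project $\bA$ and $\by$ onto the orthogonal complement of the $G$ vectors $\bF_g\mathbf 1$. This removes the means. By interlacing of singular values it leaves a rank margin $(\delta/2,\varepsilon)$, so Theorem~\ref{thm.main} applies with $\delta/2$ in place of $\delta$.
\end{example}

Independence between the coefficient blocks cannot be dropped. The next example uses a known reduction from subset sum \cite{Kha95,GV05}.

\begin{example}
Let $d_1,\dots,d_G$ be distinct integers and let $d$ be a target. Put
\begin{align*}
\bb_g=(1,d_g,\dots,d_g^k)^\top,\qquad \bb=(0,\dots,0,1,d)^\top,\qquad \bF_g=\bb_g\otimes\bI_M .
\end{align*}
Any $k+1$ blocks are independent. For $|S|=k$, the vectors $\bb_g$ with $g\in S$ span the hyperplane orthogonal to the coefficient vector of $\prod_{g\in S}(x-d_g)$. This hyperplane contains $\bb$ exactly when $\sum_{g\in S}d_g=d$.

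Take $\by=\bb\otimes\bw$ with $\bw\sim\mathcal N(\mathbf 0,\bI_M)$. In a block $k$-sparse representation of $\by$, each active coefficient block is a multiple of $\bw$, so it is a centered Gaussian vector with $\kappa=1$. After rescaling, $\log(1/\varepsilon)$ is polynomial in the bit length. Yet finding such a representation solves subset sum, for any polynomial block size.
\end{example}

\section{Conclusion}\label{sec.con}

For long blocks with independent Gaussian coefficients, block sparse recovery is tractable essentially as soon as the solution is unique. BGP needs $(k+\delta)M$ measurements and a rank condition, with no isometry or coherence assumption.

The result is a statement about complexity. The constants are large, and we report no numerical experiments. The matrix must be independent of the coefficients, so the theorem does not directly cover PDE identification, where the features are computed from the solution. We do not know whether a block size polynomial in $k$ and $\log G$ suffices.

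\appendix
\section*{Appendix}

\section{Uniqueness for generic block sparse signals}\label{app.unique}

\begin{proposition}\label{prop.unique}
Suppose any $k$ blocks are linearly independent, and $\bc^*_T$ has a density. If $\rank\bA_{T\cup\{g\}}>kM$ for all $g\notin T$, then almost surely $\bc^*$ is the only block $k$-sparse solution of \eqref{eq.model}. Otherwise there is almost surely another one.
\end{proposition}
\begin{proof}
Let $S\ne T$ have size $k$. Almost surely, $\by$ lies in the column space of $\bA_S$ only if that space contains the column space of $\bA_T$. In that case $\rank\bA_{T\cup\{g\}}\le kM$ for $g\in S\setminus T$. This proves the first claim. Conversely, suppose $\rank\bA_{T\cup\{g\}}=kM$ for some $g\notin T$. Replacing any index of $T$ by $g$ does not change the column space. This gives a second solution, since all active blocks of $\bc^*$ are nonzero almost surely.
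\end{proof}

\section{Proof of Theorem~\ref{thm.bal}}\label{app.bal}

\begin{proof}
At the start of a phase, $\sum_g\ell_g=n$ and $\sum_g\omega_g\le\delta M/4$. The map $\Psi$ reverses the semidefinite order, so $\bH\mapsto\Psi(\bH)^{-1}$ preserves it. Since $\Psi(\bI)^{-1}\preceq\bI$, the iterates decrease. Since $\bE_g\succeq\eta\bI$, they are bounded below by $(1+(k+1)/\eta)^{-1}\bI$. A step taken before the stopping rule holds divides $\det\bH$ by more than $1+\nu$. So there are at most $N\log(1+(k+1)/\eta)/\log(1+\nu)$ steps.

At the end, $\bH^{-1}\preceq\Psi(\bH)\preceq(1+\nu)\bH^{-1}$. Multiplying by $\bH^{1/2}$ on both sides gives
\begin{align*}
\bI\ \preceq\ \bH+\sum_g\ell_g\bP_g+\sum_g\frac{\alpha M\ell_g+\omega_g}{\rho_g}\,\bR_g\ \preceq\ (1+\nu)\bI .
\end{align*}
The upper bound and $\rho_g\le\sqrt M$ yield the first two inequalities of \eqref{eq.bal}. For the third, take traces in the lower bound, and use $\tr\bP_g\le M$ and $\tr\bR_g\le\rho_g$:
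\begin{align*}
\tr(\bI-\bH)\le nM+\alpha nM+\delta M/4=(k+3\delta/4)M .
\end{align*}

Finally, let $M\ge G^3$. Then $\omega_g\ge\delta M^{2/3}/8$. The second inequality of \eqref{eq.bal} gives $\|\bF_g^\top\bH\bF_g\|_2\le2\tr\bE_g/\omega_g$. Also $\eta\le\tr\bE_g/M$. Hence $\|\bE_g\|_2<M^{-0.6}\tr\bE_g$, and $\rho_g^2\ge\tr\bE_g/\|\bE_g\|_2>M^{0.6}$.
\end{proof}

\section{Proof of Theorem~\ref{thm.info}}\label{app.info}

\begin{proof}
\emph{The noise.} The variable $X^*$ is a maximum of at most $(GM\log(1/\varepsilon))^{O(1)}$ variables with the tail bound of Lemma~\ref{lem.quad}. For large $C_0$, this gives $\E\max\{0,X^*-\theta/2\}\le1/M$. By Markov's inequality and Doob's maximal inequality, each of the events $X^*>\theta$ and $\max_t\E[X^*\mid\cF_t]>\theta$ has probability at most $p$.

\medskip\noindent\emph{The energy.} Call $q_t(\bI)$ the energy of probe $t$. Put $\cE=\sum_tq_t(\bI)$ and $Y=M^{0.51}$. Within a phase, the energy grows by the factor $\Theta$ at each level. By Lemma~\ref{lem.quad} with $\tau=1/2$, a probe with energy at least $4Y$ has $W(\bI)\ge Y$ whenever its variable $X$ is at most $\theta$. Call a phase \emph{full} if it is scored or reaches level $j_{\max}$. There are at most $J$ full phases.

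We first sum the energies below $4Y$. Condition on $\bxi$ and on the history before a phase, and let $\pi$ be the probability that the phase is full. Let $j^*$ be the first level with energy at least $4Y$, or $j_{\max}$ if there is none. Below level $j_{\max}$, a phase that is not yet scored continues with probability at least $1/2$. This holds also when $M\ge G^3$, since there are then no marks. A phase that reaches level $j^*$ is full with probability at least $1/2$. Hence level $j^*-i$ is reached with probability at most $2^{i+1}\pi$. For $i\ge1$, the energy at that level is at most $4Y\Theta^{1-i}$. The expected sum of the energies below $4Y$ in this phase is thus at most
\begin{align*}
4Y\pi\Big(2+\sum_{i\ge1}2^{i+1}\Theta^{1-i}\Big)\le28Y\pi .
\end{align*}
Over all phases the expectation is at most $28YJ$. So the sum is at most $28YJ/p$, except with probability $p$.

Now consider the energies of at least $4Y$. Since $\E\|\by\|_2^2\le kM$, we have $\|\by\|_2\le M$ except with probability $p$. Every probe at level $0$ then has energy at most $1$. If also $X^*\le\theta$, a phase containing an energy of at least $4Y$ is scored at a level with energy at most $4Y\Theta$. Put $D=0$ if $M\ge G^3$, and $D=\lceil\log_2(J/p)\rceil$ otherwise. Except with probability $p$, no phase makes more than $D$ probes after it is scored. These energies then sum to at most $8JY\Theta^{D+1}$.

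If $M<G^3$, then \eqref{eq.L2} holds, and $\Theta^D\le(k\theta/\delta)^{O(\log(\kappa\theta))}$. In both cases $28J/p+8J\Theta^{D+1}\le M^{0.01}$ for large $C$. We conclude that
\begin{align}
\Prob(\cE>M^{0.52})\le4p. \label{eq.energy}
\end{align}

\medskip\noindent\emph{The posterior.} Put $\cI_t=\tr(\bI-\bL_t^{-1})$, which is nondecreasing in $t$. Use the subscript $\infty$ for final values. We have $\cE=\bxi^\top(\bL_\infty-\bI)\bxi$, so \eqref{eq.post} gives
\begin{align*}
\E[\cE\mid\cF_\infty]\ge\tr\big((\bL_\infty-\bI)\bL_\infty^{-1}\big)=\cI_\infty .
\end{align*}
By Lemma~\ref{lem.pz}, $\Prob(\cE\ge\cI_\infty/2\mid\cF_\infty)\ge1/12$. With \eqref{eq.energy}, this yields $\Prob(\cI_\infty>2M^{0.52})\le48p$.

The process $\|\bmm_t\|_2^2-\cI_t=\E[\|\bxi\|_2^2\mid\cF_t]-kM$ is a martingale that starts at $0$. Since $\cI_{t+1}$ is $\cF_t$-measurable, we may stop just before $\cI$ exceeds $2M^{0.52}$. The stopped submartingale $\|\bmm_t\|_2^2$ has expectation at most $2M^{0.52}$. By Doob's inequality it ever exceeds $2M^{0.52}/p$ with probability at most $p$.

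The failure probabilities add up to at most $2p+4p+48p+p=55p$.
\end{proof}

\section{Proof of Theorem~\ref{thm.expo}}\label{app.expo}

For $g\in T$, put $r_{t,g}=x_{t,g}/\lambda_{t-1,g}$, so that $\lambda_{t,g}=(1+r_{t,g})\lambda_{t-1,g}$. The proof relies on two lemmas. The first says that a large relative increase in exposure is likely to produce a mark.

\begin{lemma}\label{lem.mark}
If $g\in T$ is peaked at probe $t$ and $r_{t,g}\ge\Theta/2$, then this probe marks $g$ with probability at least $1/13$ given $\cF_{t-1}$.
\end{lemma}
\begin{proof}
By \eqref{eq.VR}, the $g$-th diagonal block of $\bL_{t-1}$ has spectral norm at most $\lambda_{t-1,g}$. So, given $\cF_{t-1}$ and the other blocks of $\bxi$, the covariance of $\bxi_g$ is at least $\bI/\lambda_{t-1,g}$. Moreover $\|\bR_g\|_F\ge1-\eta\sqrt M/\|\bE_g\|_F\ge0$, and then \eqref{eq.sums} gives $x_{t,g}\|\bR_g\|_F^2\ge x_{t,g}-2$. Using \eqref{eq.VR} again,
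\begin{align*}
\E[q_t(\bR_g)\mid\cF_{t-1}]\ge\frac{\tr(\bR_g\bV_{t,g}\bV_{t,g}^\top)}{\lambda_{t-1,g}}
\ge\frac{x_{t,g}\|\bR_g\|_F^2}{\kappa\lambda_{t-1,g}}\ge\frac{r_{t,g}-2}{\kappa}\ge24\theta .
\end{align*}
By Lemma~\ref{lem.pz}, $q_t(\bR_g)\ge12\theta$ with conditional probability at least $1/12$. Given $\bxi$ as well, the variable $X$ of Lemma~\ref{lem.quad} is at most $\theta$ with probability at least $12/13$. When both events occur, $W_t(\bR_g)\ge q_t(\bR_g)/2-2\theta\ge4\theta$.
\end{proof}

The second lemma shows that exposure cannot accumulate through many small increases either, because a phase may always continue for a few more levels.

\begin{lemma}\label{lem.prod}
With probability at least $1-p$, every $g\in T$ satisfies $\prod(1+r_{t,g})\le M^{0.01}$, where the product is over the probes at which $g$ is peaked.
\end{lemma}
\begin{proof}
If $M\ge G^3$ the product is empty. So assume $M<G^3$, in which case \eqref{eq.L2} holds.

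Fix $g\in T$, and condition on the history before a phase in which $g$ is peaked. This determines the ratio $r_j$ that $r_{t,g}$ would have at each level $j$. We have $r_0\le1$ and $r_{j+1}=\Theta r_j/(1+r_j)$. Hence
\begin{align}
\frac\Theta2\min\{1,r_j\}\le r_{j+1}\le\Theta. \label{eq.rec}
\end{align}
Let $j^*$ be the first level with $r_j\ge1$, or $j_{\max}$ if there is none. Let $\pi$ be the probability of reaching level $j^*$. Let $\chi=1$ if the phase marks $g$ or reaches $j_{\max}$, and $\chi=0$ otherwise. Let $Z_0$ be the sum of $r_j$ over the levels $j<j^*$ that are reached, and let $Z_1$ be the number of levels $j\ge j^*$ that are reached.

Below $j_{\max}$ the phase continues with probability at least $1/2$. By \eqref{eq.rec}, Lemma~\ref{lem.mark} applies at every level above $j^*$. This has three consequences.
\begin{itemize}
\item We have $\Prob(\chi=1)\ge\pi/26$.
\item For $i\ge1$, level $j^*-i$ is reached with probability at most $2^i\pi$, and $r_{j^*-i}\le(2/\Theta)^{i-1}$. So $Z_0\le2$ and $\E Z_0\le4\pi$.
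\item A probe above level $j^*$ is the last of its phase with conditional probability at least $1/26$. So $\Prob(Z_1\ge1)=\pi$, and $\Prob(Z_1\ge i+2)\le(25/26)^i\pi$ for $i\ge0$.
\end{itemize}
Put $Z=Z_0+Z_1$. The last two items show that $\E e^{\gamma Z}\le1+C_1\gamma\pi$ for $0<\gamma\le1/100$, with an absolute constant $C_1$. Fix an absolute $\gamma$ in this range with $C_1\gamma\le1/52$. Then
\begin{align*}
\E\big[e^{\gamma Z}2^{-\chi}\big]\le\E e^{\gamma Z}-\tfrac12\Prob(\chi=1)\le1 .
\end{align*}

The product of these factors, over the phases in which $g$ is peaked, is therefore a supermartingale. At most $h+1$ phases have $\chi=1$, so $\E\exp(\gamma\sum Z)\le2^{h+1}$. By Markov's inequality and a union bound, with probability at least $1-p$ we have $\sum Z=O(h+\log(k/p))$ for every $g\in T$. Since $r_j\le\Theta$, the logarithm of the product in the statement is at most
\begin{align*}
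\log(1+\Theta)\sum Z=O\Big(\log(\kappa\theta)\Big[\log\frac{2k}\delta+\frac{\log G}{\log M}\Big]\Big).
\end{align*}
By \eqref{eq.L2}, this is at most $0.01\log M$ for large $C$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm.expo}]
Assume the conclusions of Theorem~\ref{thm.info} and Lemma~\ref{lem.prod}. If $g$ is not peaked at probe $i$, then
\begin{align*}
x_{i,g}\le M^{-0.3}s(i)v_g\tr\bE_g\le M^{-0.3}\big(\kappa\|\bV_{i,g}\|_F^2+s(i)\eta M\big).
\end{align*}
Treat the probes at which $g$ is peaked as multiplying $\lambda_{\cdot,g}$, and the others as adding to it. Sum over $g\in T$, and use \eqref{eq.sums} and $\sum_{i\le t}\|\bV_i\|_F^2=\tr(\bL_t-\bI)$. This gives
\begin{align}
\lambda_t\le M^{0.01}\big(2k+\kappa M^{-0.3}\tr(\bL_t-\bI)\big). \label{eq.boot1}
\end{align}

In the other direction, \eqref{eq.VR} gives
\begin{align*}
\|\bL_t-\bI\|_F\le\sum_{i\le t}\|\bV_i\bV_i^\top\|_F\le\sum_{i\le t}\sum_{g\in T}x_{i,g}\le\lambda_t .
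\end{align*}
The eigenvalues $\mu$ of $\bL_t-\bI$ satisfy $\sum\mu/(1+\mu)\le2M^{0.52}$. Those with $\mu\le1$ therefore sum to at most $4M^{0.52}$, and at most $4M^{0.52}$ of them exceed $1$. Applying the Cauchy--Schwarz inequality to the latter,
\begin{align}
\tr(\bL_t-\bI)\le4M^{0.52}+2M^{0.26}\lambda_t. \label{eq.boot2}
\end{align}
Substituting \eqref{eq.boot2} into \eqref{eq.boot1} gives
\begin{align*}
\lambda_t\le2kM^{0.01}+4\kappa M^{0.23}+2\kappa M^{-0.03}\lambda_t .
\end{align*}
Hence $\lambda_t\le M^{1/4}$, and \eqref{eq.boot2} then gives $\tr(\bL_t-\bI)\le6M^{0.52}$.
\end{proof}

\section{Proof of Theorem~\ref{thm.key}}\label{app.key}

\begin{proof}
We drop the subscript $t$. By \eqref{eq.post}, $\bar q(\bB)=\tr(\bB\bV\bXi\bV^\top)$ with $\bXi=\bmm\bmm^\top+\bL^{-1}$. We split $\bXi$ into a block diagonal part and a part of small trace.

Let $\bD$ be the block diagonal part of $\bL-\bI$. A positive semidefinite matrix with $k\times k$ blocks is at most $k$ times its block diagonal part, so $\bL\preceq\bI+k\bD$. Define
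\begin{align*}
\bXi_0=(\bI+k\bD)^{-1},\qquad \bXi_1=\bXi-\bXi_0 .
\end{align*}
Then $\bXi_0$ is block diagonal, $\mathbf 0\preceq\bXi_0\preceq\bI$, and $\bXi_1\succeq\mathbf 0$. Moreover,
\begin{align}
\tr\bXi_1\le\|\bmm\|_2^2+\tr(\bI-\bXi_0)\le\|\bmm\|_2^2+k\tr(\bL-\bI). \label{eq.tr1}
\end{align}
Put $f_i=\tr(\bV\bXi_i\bV^\top)$, so that $\bar q(\bI)=f_0+f_1$. Discarding nonnegative terms,
\begin{align}
\sum_{g\in T}\bar q(\bB_g)\ge\sum_{g\in T}\tr(\bP_g\bV\bXi_0\bV^\top)+\alpha\sqrt M\sum_{g\in T}\tr(\bR_g\bV\bXi_1\bV^\top). \label{eq.split}
\end{align}

\emph{The SPC term.} Let $\bXi_{0,g}$ be the $g$-th diagonal block of $\bXi_0$. Since $\bXi_0$ is block diagonal, $\bV\bXi_0\bV^\top\succeq\bV_g\bXi_{0,g}\bV_g^\top$. Also, with $s=s(t)$,
\begin{align*}
\bV_g^\top(\bI-\bP_g)\bV_g=s\eta\,\bC_g^{1/2}(\bI-\eta\bE_g^{-1})\bC_g^{1/2}\preceq s\eta\bI .
\end{align*}
By \eqref{eq.sums}, the first sum in \eqref{eq.split} is therefore at least
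\begin{align*}
\sum_{g\in T}\big(\tr(\bV_g\bXi_{0,g}\bV_g^\top)-s\eta M\big)\ge f_0-k .
\end{align*}

\emph{The IPC term.} We may assume $\bXi_1\ne\mathbf 0$. By \eqref{eq.VR}, $\bV\bV^\top\preceq\lambda\sum_{g\in T}\bR_g$. With the Cauchy--Schwarz inequality, this gives
\begin{align*}
\sum_{g\in T}\tr(\bR_g\bV\bXi_1\bV^\top)\ge\frac{\tr\big((\bV^\top\bV)^2\bXi_1\big)}{\lambda}\ge\frac{f_1^2}{\lambda\tr\bXi_1}.
\end{align*}
Since $f_1^2/b\ge f_1-b/4$ for every $b>0$, the second term in \eqref{eq.split} is at least
\begin{align*}
f_1-\frac{\lambda\tr\bXi_1}{4\alpha\sqrt M}.
\end{align*}
Adding the two bounds and using \eqref{eq.tr1} proves \eqref{eq.key}.
\end{proof}

\begin{thebibliography}{DFHPRR15}
\small

\bibitem[AHK12]{AHK12} S. Arora, E. Hazan, and S. Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8, 2012.

\bibitem[BDWSB09]{BDWSB09} D. Baron, M. F. Duarte, M. B. Wakin, S. Sarvotham, and R. G. Baraniuk. Distributed compressive sensing. arXiv:0901.3403, 2009.

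\bibitem[CL23]{CL23} E. Cohen and X. Lyu. The target-charging technique for privacy analysis across interactive computations. In \emph{NeurIPS}, 2023.

\bibitem[CMS25]{CMS25} G. Chandrasekaran, R. Meka, and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.

\bibitem[DFHPRR15]{DFHPRR15} C. Dwork, V. Feldman, M. Hardt, T. Pitassi, O. Reingold, and A. Roth. Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

\bibitem[DJM13]{DJM13} D. L. Donoho, I. Johnstone, and A. Montanari. Accurate prediction of phase transitions in compressed sensing via a connection to minimax denoising. \emph{IEEE Trans. Inform. Theory}, 59, 2013.

\bibitem[DS01]{DS01} K. R. Davidson and S. J. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.~I, 2001.

\bibitem[Eld13]{Eld13} R. Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.}, 23, 2013.

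\bibitem[EM09]{EM09} Y. C. Eldar and M. Mishali. Robust recovery of signals from a structured union of subspaces. \emph{IEEE Trans. Inform. Theory}, 55, 2009.

\bibitem[EV12]{EV12} E. Elhamifar and R. Vidal. Block-sparse recovery via convex optimization. \emph{IEEE Trans. Signal Process.}, 60, 2012.

\bibitem[FB96]{FB96} P. Feng and Y. Bresler. Spectrum-blind minimum-rate sampling and reconstruction of multiband signals. In \emph{ICASSP}, 1996.

\bibitem[FKT15]{FKT15} D. Foster, H. Karloff, and J. Thaler. Variable selection is hard. In \emph{COLT}, 2015.

\bibitem[For02]{For02} J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. \emph{J. Comput. System Sci.}, 65, 2002.

\bibitem[GGOW18]{GGOW18} A. Garg, L. Gurvits, R. Oliveira, and A. Wigderson. Algorithmic and optimization aspects of Brascamp--Lieb inequalities, via operator scaling. \emph{Geom. Funct. Anal.}, 28, 2018.

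\bibitem[GV05]{GV05} V. Guruswami and A. Vardy. Maximum-likelihood decoding of Reed--Solomon codes is NP-hard. \emph{IEEE Trans. Inform. Theory}, 51, 2005.

\bibitem[HKLLL23]{HKLLL23} Y. He, S. H. Kang, W. Liao, H. Liu, and Y. Liu. Group projected subspace pursuit for identification of variable coefficient differential equations (GP-IDENT). \emph{J. Comput. Phys.}, 494:112526, 2023.

\bibitem[HLL24]{HLL24} Roy Y. He, Haixia Liu, and Hao Liu. Group projected subspace pursuit for block sparse signal reconstruction: convergence analysis and applications. arXiv:2407.07707, 2024.

\bibitem[HM13]{HM13} M. Hardt and A. Moitra. Algorithms and hardness for robust subspace recovery. In \emph{COLT}, 2013.

\bibitem[Kha95]{Kha95} L. Khachiyan. On the complexity of approximating extremal determinants in matrices. \emph{J. Complexity}, 11, 1995.

\bibitem[KMS21]{KMS21} H. Kaplan, Y. Mansour, and U. Stemmer. The sparse vector technique, revisited. In \emph{COLT}, 2021.

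\bibitem[Kam+13]{KSHT13} A. Kamali et al. Block subspace pursuit for block-sparse signal reconstruction. \emph{Iran. J. Sci. Technol. Trans. Electr. Eng.}, 37, 2013.

\bibitem[LBJ12]{LBJ12} K. Lee, Y. Bresler, and M. Junge. Subspace methods for joint sparse recovery. \emph{IEEE Trans. Inform. Theory}, 58, 2012.

\bibitem[LM00]{LM00} B. Laurent and P. Massart. Adaptive estimation of a quadratic functional by model selection. \emph{Ann. Statist.}, 28, 2000.

\bibitem[LMW26]{LMW26} H. Lin, V. Mirrokni, and D. P. Woodruff. The condition-number barrier in sparse least squares. arXiv:2608.02588, 2026.

\bibitem[Nat95]{Nat95} B. K. Natarajan. Sparse approximate solutions to linear systems. \emph{SIAM J. Comput.}, 24, 1995.

\bibitem[SBP14]{SBP14} Y. Sun, P. Babu, and D. P. Palomar. Regularized Tyler's scatter estimator: existence, uniqueness, and algorithms. \emph{IEEE Trans. Signal Process.}, 62, 2014.

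\bibitem[SPH09]{SPH09} M. Stojnic, F. Parvaresh, and B. Hassibi. On the reconstruction of block-sparse signals with an optimal number of measurements. \emph{IEEE Trans. Signal Process.}, 57, 2009.

\bibitem[Sto09]{Sto09} M. Stojnic. Block-length dependent thresholds in block-sparse compressed sensing. arXiv:0907.3679, 2009.

\bibitem[Tyl87]{Tyl87} D. E. Tyler. A distribution-free $M$-estimator of multivariate scatter. \emph{Ann. Statist.}, 15, 1987.

\bibitem[ZR13]{ZR13} Z. Zhang and B. D. Rao. Extension of SBL algorithms for the recovery of block sparse signals with intra-block correlation. \emph{IEEE Trans. Signal Process.}, 61, 2013.

\end{thebibliography}
\end{document}
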